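# Orbital Branching versus Reformulation: An Exponential Separation for Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare two remedies for symmetry in integer programming: changing the formulation and changing the branching. Consider any mixed-integer linear formulation of size $M$ for matching on $n$ vertices, chosen before the objective. We prove that for some 0-1 objective, every branch-and-bound tree that branches on single variables has at least $2^{\Omega(n/\log^4M)}/n$ leaves. The bound survives objective-independent symmetry breaking. It does not cover unrestricted cutting planes, conflict learning or objective-dependent presolve. In contrast, we construct one symmetric 0-1 formulation of size $O(n^7)$ on which orbital branching, guided by Edmonds' dual solution, proves the optimal value of every objective with at most $n^3$ nodes. The lower bound comes from a general theorem that turns small trees for many copies of a problem with transitive symmetry into a small relaxation of one copy. Combined with two recent preprints, this theorem also covers semidefinite formulations and the approximation of stable sets.

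**Key words.** Integer programming – symmetry – branch-and-bound algorithms – extended formulations – matching

## 1. Introduction

We study branch-and-bound on the packing integer program

$$\max_{x\in\{0,1\}^E}\{c^Tx \mid x(\delta(w))\le 1 \text{ for all } w\in V\}, \tag{MAT}$$

where $(V,E)$ is the complete graph on an even number $n$ of vertices. Here $\delta(U)$ is the set of edges leaving a vertex or vertex set $U$, and $E(U)$ is the set of edges inside $U$. When $c$ is supported on disjoint odd cliques, (MAT) is highly symmetric, and branching on variables performs badly.

There are two ways to respond to such behavior. One is to change the model, by passing to an extended formulation or by imposing symmetry-breaking conditions such as those derived from orbitopes [15,16]. The other is to change the branching. In the *orbital branching* method of Ostrowski, Linderoth, Rossi and Smriglio [21], one selects an orbit of variables and either fixes one member to one or fixes all members to zero. Its authors argued for the value of freedom in selecting the orbit, and their best rule was the one that kept the most symmetry. Fischetti and Liberti [10] also argue that symmetry is worth preserving. This raises a basic question. Can orbital branching do something that no good reformulation can do?

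Earlier lower bounds do not answer it. Those for branch-and-bound trees [2,6,14] concern particular formulations, and the known speed-ups from symmetry rules in propositional logic [1,17] concern particular encodings. The theory begun by Yannakakis [26] does treat all formulations [9], and Rothvoß [24] proved that matching has no compact linear one, but this theory allows no branching. The closest work is that of Hildebrand, Weismantel and Zenklusen [12] and Cevallos, Weltge and Zenklusen [5]; see also [25]. It shows that a compact mixed-integer formulation of matching needs $\Omega(n/\log n)$ integer variables. This does not make the tree large, since the tree may branch on different variables for each objective.

We answer the question with two results.

- **Ordinary branching is exponential on every compact formulation** (Theorem 2). For every objective-independent linear formulation of (MAT) of size $M$, some 0-1 objective requires $2^{\Omega(n/\log^4M)}/n$ leaves. The tree may depend on the objective in any way and may branch on any single variable. For polynomial $M$, the exponent is optimal up to a polylogarithmic factor.
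- **Orbital branching is polynomial on one compact formulation** (Theorem 5). There is an objective-independent 0-1 formulation of size $O(n^7)$ on which every objective has an orbital branching tree with at most $n^3$ nodes.

The group used in the second result is the same for all objectives, so a modeler could remove it in advance. By the first result, doing so makes the trees exponential. This includes isomorphism pruning [18] with a variable order fixed in advance (Corollary 1).

Both results concern the smallest trees. Our rule for selecting orbits calls Edmonds' algorithm, so it is not a new algorithm for matching. The lower bound covers cutting planes from a fixed catalogue counted in $M$. It cannot cover arbitrary cuts, since blossom inequalities solve (MAT). It also does not cover conflict learning, decomposition into components or objective-dependent presolve.

The main tool is a transfer theorem for problems whose solutions form one orbit and whose objectives form another (Theorem 1). As in [5,12], we split the graph into small blocks and reduce to a bound for formulations without integer variables. Here the reduction uses random symmetries and concentration of measure to turn a single node relaxation into a relaxation of one block. With the preprints [20,23], it also gives bounds for semidefinite formulations and for approximating stable sets within any factor below two (Theorem 3).

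Section 2 fixes the model and states the results we cite. Section 3 proves the lower bounds. Section 4 constructs the orbital branching trees and compares them with static symmetry breaking. Section 5 lists open questions.

## 2. Preliminaries

**Formulations.** A *semidefinite system* consists of linear equations and one constraint $L(y)\succeq0$, where $L$ is an affine map into the real symmetric matrices. Its *order* is the order of $L$. The system is *linear* if $L$ is diagonal, in which case the order is the number of inequalities. A *description* of a set $K$ is a system whose solution set projects onto $K$.

A *formulation* of a finite set $X\subseteq\mathbb R^d$ consists of the solution set $Q$ of such a system and a *lift* $y(x)\in Q$ of each $x\in X$, whose first $d$ coordinates equal $x$. It has *size at most $M$* if both the order and the number of variables are at most $M$. Objectives are extended by zeros to the other coordinates. Neither $Q$ nor the lifts may depend on the objective. A mixed-integer formulation in the usual sense gives a formulation in our sense: take its continuous relaxation and any integer-feasible lifts.

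**Trees.** An *ordinary tree* is a finite binary tree in which each internal node asks whether $y_i\le t$, for some variable $y_i$ and real number $t$. Each $x\in X$ reaches one leaf by answering for $y(x)$. For nonempty $B\subseteq X$, let $\operatorname{box}(B)$ be the smallest axis-parallel box containing the lifts of $B$. The tree *proves* $c^Tx\le\beta$ if

$$c^Ty\le\beta\quad\text{for all } y\in Q\cap\operatorname{box}(B) \tag{1}$$

whenever $B\neq\emptyset$ is the set of solutions reaching a leaf. Such a tree also proves the bound for each subset of $X$.

This definition favors the algorithm. Leaves reached by no lift need no certificate, and variable bounds are tightened for free. A completed run of branch-and-bound on variables gives a tree proving $c^Tx\le\mathrm{opt}$. If the run rounds its bounds because the objective is integral, the tree proves $c^Tx\le\mathrm{opt}+1$. A reduced cost fixing counts as a branching in which one child is a leaf.

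**Orbital branching.** A *symmetry* of a 0-1 program is a permutation of the variables that preserves the objective and permutes the constraints. A node is a pair $(F_1,F_0)$ of the sets of variables fixed to one and to zero. Orbital branching [21] picks a free variable $j$ with orbit $O$ and creates

$$\text{the left child }(F_1\cup\{j\},F_0)\quad\text{and the right child }(F_1,F_0\cup O).$$

In *global* branching, orbits are taken under the symmetries that map $F_1$ to itself. In *local* branching, they are taken under the symmetry group of the program that remains after substituting the fixed values. The tree *proves* $c^Tx\le\beta$ if the LP at each leaf is infeasible or has value at most $\beta$. We use only the following property, which is immediate for both variants.

> **(P)** If a symmetry of the program maps $F_1$ to $F_1$ and $F_0$ to $F_0$, then it maps $O$ to $O$.

**Cited results.** We use four results from the literature.

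**Fact A** (McDiarmid [19]). *Let $f$ be a function of $r$ independent random variables that changes by at most one when one variable changes. For $t\ge0$, each of the events $f\ge\mathbb Ef+t$ and $f\le\mathbb Ef-t$ has probability at most $\exp(-2t^2/r)$.*

**Fact B.** *There are constants $\kappa_0>0$ and $v_0\ge4$ with the following property. Let $v\ge v_0$ be even. Suppose $K$ contains all perfect matchings of the complete graph on $v$ vertices, and every $x\in K$ satisfies*

$$x(E(U))\le\frac{|U|-1}{2}+\frac14\quad\text{for all odd sets } U. \tag{2}$$

*Then every linear or semidefinite description of $K$ has order at least $2^{\kappa_0v}$.*

The linear case is Theorem 3.1 of Braun and Pokutta [3] with $\varepsilon=1/2$. For the semidefinite case, note that a perfect matching $x$ has slack $\frac12\big(x(\delta(U))-\frac12\big)$ in (2). The preprint [20] shows that this matrix has positive semidefinite rank $2^{\Omega(v)}$. By the factorization theorem ([11]; see [23, Theorem 2.4]), that rank is at most the order plus one.

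**Fact C** (Pelleriti and Pokutta [23, Main Theorem 2], preprint). *Fix $0<\eta\le\Delta<1/2$. There are $\lambda$ and $\kappa_1>0$ such that, for all large $v$, there is a system $Hz=b$ over $\mathbb F_2$ with $3v$ variables and $m=\lambda v$ equations that has the following properties. Each equation has three variables, each variable is in $\lambda$ equations, and each assignment violates more than $\Delta m$ equations. Moreover, suppose a linear or semidefinite system has a point for each assignment. Suppose that for each right-hand side $b+Hz'$, some affine function counts the violated equations at these points and is at least $\eta m$ on the whole solution set. Then the system has order at least $2^{\kappa_1m}$.*

**Fact D** (Edmonds [8]). *For each rational $c$, one can find in polynomial time at most $n/2$ odd sets $U$ such that adding their inequalities $x(E(U))\le(|U|-1)/2$ to the LP relaxation of (MAT) makes its value equal to the optimum.*

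The separation for linear formulations relies only on the published results [3,8,19].

## 3. Ordinary Branching on Arbitrary Formulations

The argument has two steps. We first show that if all objectives have small trees, then one box contains many solutions and certifies the bound for many objectives. We then use symmetry to pass from "many" to "all", at the price of a small error.

### 3.1. A Box Shared by Many Trees

The next lemma adapts the large-rectangle arguments of Impagliazzo and Williams [13] and Papakonstantinou, Scheder and Song [22] from communication complexity.

**Lemma 1.** *Take a formulation of $\mathcal X$ of size at most $M$. For each $a$ in a finite set $\mathcal C$, let $T_a$ be an ordinary tree with at most $S$ leaves. Put $h=\lceil\log_{3/2}S\rceil$. There are $A\subseteq\mathcal C$ and $B\subseteq\mathcal X$ with*

$$|A|\ge\frac{|\mathcal C|}{(2M+1)^h},\qquad |B|\ge\frac{|\mathcal X|}{(2M+1)^h},$$

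*such that, for each $a\in A$, all members of $B$ reach the same leaf of $T_a$.*

**Proof.** Start with $A=\mathcal C$ and $B=\mathcal X$, and perform $h$ rounds of the following step.

Let $\theta=|B|/(2M+1)$. For each variable $y_i$, let $l_i$ be the smallest number for which

$$B_i^-=\{x\in B\mid y_i(x)\le l_i\}$$

has at least $\theta$ members. Let $u_i$ be the largest number for which $B_i^+=\{x\in B\mid y_i(x)\ge u_i\}$ has at least $\theta$ members. Fewer than $\theta$ members of $B$ have $y_i(x)<l_i$, and fewer than $\theta$ have $y_i(x)>u_i$. Hence

$$B_0=\{x\in B\mid l_i\le y_i(x)\le u_i\text{ for all }i\}$$

has at least $|B|-2M\theta=\theta$ members. Call $B_0$ and the sets $B_i^\pm$ *candidates*. There are at most $2M+1$ of them, and they do not depend on $a$.

Fix $a\in A$, and suppose that $B$ reaches $s\ge2$ leaves of $T_a$. We claim that some candidate reaches at most $2s/3$ leaves. Descend from the root, always moving to a child with the most reached leaves below it. Stop at the first node $\nu$ where this number is at most $2s/3$. The number is then greater than $s/3$. The points routed to $\nu$ form a product of nonempty intervals $I_i$.

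If all of $B_0$ is routed to $\nu$, then $B_0$ proves the claim. Otherwise $y_i(x)\notin I_i$ for some $x\in B_0$ and some $i$. Suppose $y_i(x)$ lies below $I_i$. Since $l_i\le y_i(x)$, no member of $B_i^-$ is routed to $\nu$, so $B_i^-$ reaches fewer than $2s/3$ leaves. If $y_i(x)$ lies above $I_i$, the same holds for $B_i^+$.

Assign such a candidate to each $a\in A$, choosing arbitrarily if $s=1$. Replace $B$ by the candidate assigned most often, and replace $A$ by the set of those $a$ to which it is assigned. Each set shrinks by a factor of at most $2M+1$. After $h$ rounds, $B$ reaches at most $\max\{1,(2/3)^hS\}=1$ leaf of each remaining tree. □

### 3.2. From Trees to Relaxations

The sets in Lemma 1 may have exponentially small density. In a product with many factors, however, almost every point is close to such a set. Copying one solution into all factors, with an independent random symmetry in each, produces a uniformly random point. Theorem 1 combines these observations.

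**Theorem 1.** *Let $\Gamma$ be a group of permutations of the coordinates of $\mathbb R^d$. Let $X\subseteq\{0,1\}^d$ and $C\subseteq[0,1]^d$ each be one orbit of $\Gamma$, and let $k$ be the number of ones in a member of $X$. Take a linear or semidefinite formulation of $X^r$ of size at most $M$. Suppose that for every $a\in C^r$, an ordinary tree with at most $S$ leaves proves $a^Tx\le r\beta$.*

*Then there is a set $K\supseteq X$, with a description of the same type and of order at most $7M$, such that $c^Tx\le\beta+\varepsilon$ for all $c\in C$ and $x\in K$, where*

$$\varepsilon=2k\sqrt{\frac{\lceil\log_{3/2}S\rceil\ln(2M+1)+\ln(|X|+|C|+1)}{r}}. \tag{3}$$

**Proof.** Put

$$\omega=\lceil\log_{3/2}S\rceil\ln(2M+1),\qquad \Lambda=\ln(|X|+|C|+1),\qquad \tau=\sqrt{r(\omega+\Lambda)}.$$

Lemma 1 gives sets $A\subseteq C^r$ and $B\subseteq X^r$, each of density at least $\exp(-\omega)$. For $a\in A$, the box of the leaf reached by $B$ contains $\operatorname{box}(B)$. By (1),

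$$a^Ty\le r\beta\quad\text{for all }a\in A\text{ and }y\in Q\cap\operatorname{box}(B). \tag{4}$$

*Choice of symmetries.* Define the distance between two $r$-tuples as the number of positions in which they differ. Let $f$ be the distance from a uniformly random member of $X^r$ to $B$. By Fact A,

$$\exp(-\omega)\le\Pr[f=0]\le\exp(-2(\mathbb Ef)^2/r),$$

so $\mathbb Ef\le\sqrt{r\omega/2}$. Since $\sqrt{r\omega/2}+\sqrt{r\Lambda/2}\le\tau$, a second use of Fact A gives $\Pr[f>\tau]\le\exp(-\Lambda)$. The same estimate holds for the distance to $A$ in $C^r$.

Draw $\sigma_1,\dots,\sigma_r$ independently and uniformly from $\Gamma$. For fixed $x\in X$, the tuple $(\sigma_1x,\dots,\sigma_rx)$ is uniform on $X^r$, because $X$ is an orbit. Likewise $(\sigma_1c,\dots,\sigma_rc)$ is uniform on $C^r$ for fixed $c\in C$. As $(|X|+|C|)\exp(-\Lambda)<1$, we can fix the $\sigma_j$ so that

- (i) for every $x\in X$, the tuple $(\sigma_jx)_j$ is within distance $\tau$ of $B$;
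- (ii) for every $c\in C$, the tuple $(\sigma_jc)_j$ is within distance $\tau$ of $A$.

*The relaxation.* Write $y^1,\dots,y^r\in\mathbb R^d$ for the first $r$ blocks of coordinates of $y$, and $e$ for the vector of ones. Let $K$ be the set of $x\in\mathbb R^d$ for which there are $y$ and $s^1,\dots,s^r\in\mathbb R^d$ with

$$\begin{gathered}
x\ge0,\qquad e^Tx=k,\qquad y\in Q\cap\operatorname{box}(B),\\
s^j\ge0,\qquad \sigma_jx\le y^j+s^j\quad(j=1,\dots,r),\qquad \sum_{j}e^Ts^j\le k\tau .
\end{gathered}$$

This adds at most $2M+d+2rd+1$ linear inequalities to the system for $Q$. Since $rd\le M$, the order is at most $7M$.

To see that $X\subseteq K$, let $x\in X$ and take $b=(b^1,\dots,b^r)\in B$ as in (i). Put $y=y(b)$. Put $s^j=0$ if $b^j=\sigma_jx$, and $s^j=\sigma_jx$ otherwise. All constraints then hold.

Finally, let $x\in K$ and $c\in C$, and take $a=(a^1,\dots,a^r)\in A$ as in (ii). In each position with $a^j\ne\sigma_jc$, we have $(\sigma_jc-a^j)^T\sigma_jx\le e^Tx=k$. Using $0\le a^j\le e$ and (4), we obtain

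$$r\,c^Tx=\sum_j(\sigma_jc)^T\sigma_jx\le\sum_j(a^j)^T\sigma_jx+k\tau\le a^Ty+\sum_je^Ts^j+k\tau\le r\beta+2k\tau .$$

Since $2k\tau/r=\varepsilon$, the proof is complete. □

### 3.3. Matching

We now choose blocks just large enough that a system of order about $M$ cannot approximate the matchings of one block.

**Theorem 2.** *There is a constant $\kappa>0$ with the following property. Let $n$ be even, and take any linear formulation of size at most $M$ of the matchings, or of the perfect matchings, of the complete graph on $n$ vertices. For some $c\in\{0,1\}^E$, every ordinary tree that proves $c^Tx\le\mathrm{opt}+1$ has at least*

$$\frac1n\,2^{\kappa n/\log^4M}$$

*leaves. By the semidefinite case of Fact B, the same holds for semidefinite formulations.*

**Proof.** We may assume $M\ge2$. Let $v\ge v_0$ be the least even integer with $2^{\kappa_0v}>7vM$. Then $v=O(\log M)$. Put $r=\lfloor n/v\rfloor$. If $r<8$, then $n=O(\log M)$, and the claimed bound is at most one for small $\kappa$. So assume $r\ge8$, which implies $r\ge n/(2v)$.

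Fix $r$ disjoint blocks of $v$ vertices, and fix a perfect matching of the remaining vertices. Let $X$ be the set of perfect matchings of one block. Each member of $X^r$ extends by the fixed matching to a perfect matching of the whole graph. Treating the other edge variables as auxiliary, we obtain a formulation of $X^r$ of size at most $M$.

For odd $u<v$, let $C_u$ consist of the incidence vectors of the sets $E(U)$, where $U$ ranges over the $u$-subsets of a block. Both $X$ and $C_u$ are orbits of the group of vertex permutations of the block, and $k=v/2$. Every objective in $C_u^r$ has optimal value $r(u-1)/2$.

Suppose that all these objectives have trees with at most $S$ leaves that prove the bound $\mathrm{opt}+1$. Since $r\ge8$, Theorem 1 applies with $\beta=(u-1)/2+1/8$. Also $|X|+|C_u|+1\le v^v$. For each $u$ we thus get a set $K_u\supseteq X$ on which

$$x(E(U))\le\frac{u-1}2+\frac18+\varepsilon\quad\text{whenever }|U|=u,$$

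where

$$\varepsilon=v\sqrt{\frac{\lceil\log_{3/2}S\rceil\ln(2M+1)+v\ln v}{r}} .$$

The intersection of the sets $K_u$ has a description of order at most $7vM$. If $\varepsilon\le1/8$, this intersection satisfies (2), contrary to Fact B. Therefore

$$\lceil\log_{3/2}S\rceil\ln(2M+1)+v\ln v>\frac r{64v^2}\ge\frac n{128v^3}.$$

Since $v=O(\log M)$ and $v\le n$, the left side is $O(\log M\cdot\log(nS))$. Hence $\log(nS)=\Omega(n/\log^4M)$. □

For polynomial $M$, the bound is $2^{\Omega(n/\log^4n)}$. For arbitrary $M$, either the formulation or some tree has size $2^{\Omega(n^{1/5})}$.

The first exponent is nearly optimal. Add a binary variable $z_w$ for each vertex, with the constraints $x_{uw}\le z_u+z_w$ and $x_{uw}\le2-z_u-z_w$. Fixing $z$ leaves a bipartite matching polytope, so $2^n$ leaves suffice.

Theorem 2 also covers sparse cuts. Suppose $M$ is polynomial, and allow cuts with at most $s$ nonzero integer coefficients of polynomial magnitude. Introduce a variable for each of the $n^{O(s)}$ possible left-hand sides. The boxes in (1) then impose every such cut that is valid at the node. Branch-and-cut with these cuts therefore needs $2^{\Omega(n/(s\log n)^4)}/n$ leaves.

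### 3.4. Stable Sets

When one block is hard to approximate within a constant factor, Theorem 1 preserves the gap and loses fewer logarithms. The next result rests on Fact C and is not needed for the separation.

**Theorem 3.** *For each $1\le\alpha<2$ there are constants $\kappa>0$ and $D$ with the following property. For all $M\ge n\ge2$, there is a graph on $n$ vertices, of maximum degree at most $D$, such that every linear or semidefinite formulation of its stable sets of size at most $M$ has a 0-1 objective for which every ordinary tree proving $c^Tx\le\alpha\cdot\mathrm{opt}$ has at least $2^{\kappa n/\log^2M-1}$ leaves.*

**Proof.** Choose $0<\eta\le\Delta<1/2$ with $\alpha(1-\Delta)\le1-2\eta$. Take the system of Fact C for the least admissible $v$ with $2^{\kappa_1m}>7M$. Then $m=O(\log M)$.

Its conflict graph has one vertex for each equation and each assignment to the three variables of that equation. Two vertices are adjacent if they disagree on a variable. There are $8m$ vertices, each of degree at most $24\lambda$. Our graph consists of $r=\lfloor n/(8m)\rfloor$ copies of the conflict graph and some isolated vertices. If $r=0$, the claim is trivial for small $\kappa$. Otherwise $r\ge n/(16m)$.

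The group $\mathbb F_2^{3v}$ acts on the conflict graph by translating assignments. The stable sets defined by complete assignments form an orbit $X$, with $k=m$. For a right-hand side $b'$, let $c_{b'}$ indicate the vertices that satisfy their equation. The vectors $c_{b+Hz'}$ form an orbit $C$.

Every stable set extends to a complete assignment, so each objective in $C^r$ has optimum at most $r(1-\Delta)m$. If all of them have trees with at most $S$ leaves, Theorem 1 applies with $\beta=(1-2\eta)m$. If $\varepsilon\le\eta m$, then $m-c^Tx\ge\eta m$ on $K$ for each $c\in C$. On $X$, this function counts the violated equations, which contradicts Fact C.

Hence $\varepsilon>\eta m$. Since $|X|,|C|\le2^{3v}$, equation (3) gives $O(\log M\cdot\log(2S))\ge\eta^2r/4$, and the claim follows. □

## 4. Orbital Branching on Symmetric Formulations

The proof of Lemma 1 needs every tree to account for the same lifts. Orbital branching escapes this requirement, because the symmetric copies that it discards depend on the orbits selected. We first show the effect on the hard instances of Section 3.3, and then construct a formulation that works for all objectives.

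### 4.1. An Illustrative Example

*Example 1.* Take $r$ disjoint complete graphs on vertex sets $V_1,\dots,V_r$ of even size $v$, with odd subsets $U_j\subset V_j$. Maximize $\sum_jx(E(U_j))$ subject to $x(\delta(w))=1$ for all $w$. These are the instances behind Theorem 2. On this textbook formulation, orbital branching proves the optimal value with at most $rv+1$ nodes.

For $j=1,\dots,r$, branch on an edge of $\delta(U_j)$ and move to the left child. At the end of this path, the degree equations imply $2x(E(U_j))\le|U_j|-1$ for all $j$. The LP value is therefore at most the optimum.

It remains to treat the right child created at step $j$. By (P), its set $F_0$ is invariant under all permutations of $V_j$ that preserve $U_j$. In particular, $\delta(U_j)\subseteq F_0$. Let $U'$ be the set of vertices of $U_j$ not covered by $F_1$, so that initially $U'=U_j$. By invariance, either all edges of $E(U')$ are in $F_0$ or none is. If $E(U')$ has no free edge, the LP is infeasible. Otherwise branch on such an edge. By (P), the right child fixes all of $E(U')$ to zero and is infeasible. In the left child, $U'$ loses two vertices, and we repeat.

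Since $|U'|$ stays odd, this process ends in an infeasible node after at most $(v-2)/2$ branchings. The whole tree has at most $rv/2$ branchings.

### 4.2. A Symmetric Formulation: Description

The symmetries in Example 1 depend on the objective, and most objectives have none. We now add symmetries that are present for every objective. The idea resembles the use of dummy variables to imitate extension variables in proof complexity [4].

Let $P\subseteq[0,1]^m$ be a polytope. Put $q=m+1$, and identify $\mathbb Z_q$ with $\{0,\dots,m\}$. A *counter* records an arbitrary sequence of states $t_0=0,t_1,\dots,t_m\in\mathbb Z_q$. It has three kinds of binary variables:

- $g_{i,t}$ indicates that $t_i=t$;
- $f_{i,s,t,b}$ indicates that $t_{i-1}=s$, $t_i=t$ and $x_i=b$;
- $p_{i,\gamma,h}$ indicates that $t_i=t_{i-1}+\gamma x_i+h$.

Here $s,t,h\in\mathbb Z_q$ and $b,\gamma\in\{0,1\}$. The constraints are $g_{0,0}=1$, $g_{0,t}=0$ for $t\ne0$, and, for $i=1,\dots,m$,

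$$\begin{aligned}
\sum_{t,b}f_{i,s,t,b}&=g_{i-1,s}, &\qquad \sum_{s,b}f_{i,s,t,b}&=g_{i,t},\\
\sum_{s,t}f_{i,s,t,1}&=x_i, & \sum_{s,b}f_{i,s,s+\gamma b+h,b}&=p_{i,\gamma,h}.
\end{aligned} \tag{5}$$

Let $Q(P,\ell)$ consist of the constraints $x\in P$ and $\ell$ counters on the same vector $x$. We distinguish the counters by a superscript $j$. Any binary $x\in P$, together with any state sequences, gives a feasible point. Thus $Q(P,\ell)$ is a 0-1 formulation of $P\cap\{0,1\}^m$, with $O(\ell m^3)$ additional variables and constraints.

The *shift* $\pi^j_i$ adds one to the states $t_i,\dots,t_m$ of counter $j$. In that counter it maps

$$f_{i,s,t,b}\mapsto f_{i,s,t+1,b},\qquad p_{i,\gamma,h}\mapsto p_{i,\gamma,h+1},$$

$$g_{i',t}\mapsto g_{i',t+1}\ \ (i'\ge i),\qquad f_{i',s,t,b}\mapsto f_{i',s+1,t+1,b}\ \ (i'>i).$$

It fixes all other variables. A shift permutes the equations (5) and fixes $x$, so it is a symmetry for every objective.

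Fixing one $p$-variable at each position makes a counter compute a chosen sum, even in the LP relaxation.

**Lemma 2.** *In every LP-feasible point, each counter satisfies $\sum_tg_{i,t}=1$ and $\sum_hp_{i,\gamma,h}=1$ for all $i\ge1$ and $\gamma$. If also $p_{i,\gamma_i,0}=1$ for $i=1,\dots,m$, then*

$$\sum_{t=0}^m t\,g_{m,t}=\sum_{i=1}^m\gamma_ix_i. \tag{6}$$

**Proof.** By the first two equations of (5) and induction, the $g$-variables at position $i$ sum to one, and so do the $f$-variables. For fixed $\gamma$, each $f$-variable at position $i$ contributes to exactly one $p_{i,\gamma,h}$. This gives the first claim.

If $p_{i,\gamma_i,0}=1$, then $f_{i,s,t,b}>0$ only when $t\equiv s+\gamma_ib\pmod q$. By induction, $g_{i,t}=0$ for $t>i$. Thus $s\le i-1$ and $t=s+\gamma_ib$ as integers whenever $f_{i,s,t,b}>0$. It follows that

$$\sum_tt\,g_{i,t}=\sum_{s,t,b}(s+\gamma_ib)f_{i,s,t,b}=\sum_ss\,g_{i-1,s}+\gamma_ix_i .$$

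Summing over $i$ gives (6). □

### 4.3. The Branching Rule

A *0-1 cut sequence* for $P$ is a list of inequalities $(\gamma^j)^Tx\le\rho_j$, where $\gamma^j\in\{0,1\}^m$ and $\rho_j$ is a nonnegative integer, such that

$$(\gamma^j)^Tx<\rho_j+1\quad\text{for all }x\in P_{j-1}.$$

Here $P_j$ is the intersection of $P$ with the first $j$ inequalities. In other words, these are successive Chvátal–Gomory cuts with 0-1 left-hand sides. Algorithm 1 spends one counter on each cut. To *branch on* a variable means to branch on its orbit, with that variable fixed to one in the left child.

---

**Algorithm 1** Orbital Branching on Counters

**Input:** The program $Q(P,\ell)$ and a 0-1 cut sequence of length $\ell'\le\ell$.

**Output:** An orbital branching tree.

Start at the root, and perform both steps for $j=1,\dots,\ell'$.

**Step 1.** For $i=1,\dots,m$: if $p^j_{i,\gamma^j_i,0}\in F_0$, stop. Otherwise branch on this variable and move to the left child.

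**Step 2.** For $t=\rho_j+1,\dots,m$: if $g^j_{m,t}\notin F_0$, branch on this variable and move to the right child.

---

**Theorem 4.** *Suppose that $c^Tx\le\beta$ holds on $P_{\ell'}$ for a 0-1 cut sequence of length $\ell'\le\ell$. With either local or global branching, Algorithm 1 produces a tree for $Q(P,\ell)$ that proves $c^Tx\le\beta$ and has at most $4\ell m+1$ nodes.*

**Proof.** There are at most $2m$ branchings for each $j$, which gives the number of nodes. Along the path followed by the algorithm, $F_1$ contains only the $p$-variables branched on earlier. Hence every branching variable is free.

Call the shift $\pi^j_i$ *unused* until Step 1 has branched for the pair $(j,i)$. We claim that at each node of the path, every unused shift preserves both $F_1$ and $F_0$. It fixes $F_1$ pointwise, since the only $p$-variables it moves belong to its own pair $(j,i)$. The set $F_0$ starts empty and grows by branching orbits. By (P) and induction, each of these orbits is invariant under all shifts unused at the time. This proves the claim.

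Consider Step 1 for the pair $(j,i)$, and write $\gamma=\gamma^j_i$. The unused shift $\pi^j_i$ permutes the variables $p^j_{i,\gamma,h}$, $h\in\mathbb Z_q$, in one cycle. If the algorithm stops, all of them lie in $F_0$. If it branches, (P) shows that all of them are zero in the right child. By Lemma 2 they sum to one, so the node in question has an infeasible LP.

We next show by induction on $j$ that, after both steps for $j$, the LP at the current node implies $x\in P_j$. At the start of Step 2, it implies $x\in P_{j-1}$ and equation (6) for counter $j$. A left child created in Step 2 has $g^j_{m,t}=1$ for some $t\ge\rho_j+1$. Then (6) gives $(\gamma^j)^Tx=t$, which is impossible on $P_{j-1}$. So this child is infeasible. After Step 2, $g^j_{m,t}=0$ for all $t>\rho_j$, and (6) gives $(\gamma^j)^Tx\le\rho_j$.

Thus every leaf off the path is infeasible. The last node of the path either is infeasible or has $x\in P_{\ell'}$. □

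**Theorem 5.** *For every even $n$, (MAT) has a 0-1 linear formulation of size $O(n^7)$, independent of the objective, with the following property. For every rational $c$, local or global orbital branching proves $c^Tx\le\mathrm{opt}$ with a tree of at most $n^3$ nodes. The list of variables examined by the branching rule is computable in polynomial time.*

**Proof.** Let $P$ be the LP relaxation of (MAT), so that $m=\binom n2$, and take $Q(P,n/2)$. For odd $U$, the degree constraints give

$$x(E(U))\le\frac{|U|}2<\frac{|U|-1}2+1 .$$

Hence the inequalities of Fact D form a 0-1 cut sequence. Theorem 4 gives a tree with at most $2nm+1\le n^3$ nodes. □

### 4.4. Comparison to Static Symmetry Breaking and Isomorphism Pruning

Call a symmetry handling method *static* if there is a set $R$ of feasible points, independent of the objective and containing a lift of every matching, such that its pruning and fixing rules never remove a point of $R$ from a node.

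The standard example uses a group that fixes $x$ and a variable order chosen in advance. The set $R$ then consists of the lexicographically largest point of each orbit. This covers lexicographic fixing, orbitopal fixing [15], and isomorphism pruning with Margot's minimum index rule [18]. See [7] for a common treatment of these methods.

**Corollary 1.** *The lower bound of Theorem 2 holds for branch-and-bound on variables combined with any static method. On the formulation of Theorem 5, every such combination needs $2^{\Omega(n/\log^4n)}$ leaves for some 0-1 objective, whereas orbital branching needs at most $n^3$ nodes.*

**Proof.** Choose the lifts in $R$. A node pruned by the static method is reached by no lift. A fixing made by the method holds for all lifts reaching that node, so it holds on the box of every reached leaf below it. The run therefore gives an ordinary tree satisfying (1), and Theorem 2 applies. □

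The corollary places no limit on the time spent by the static method, which may eliminate all symmetric copies. The loss comes from choosing the surviving copies before the objective is known. Variants of isomorphism pruning whose variable order depends on the objective are not static, and the corollary does not apply to them.

## 5. Conclusions

For matching, no compact objective-independent formulation makes branching on variables efficient, while one compact symmetric formulation has small orbital branching trees for all objectives. The freedom to select orbits, emphasized in [21], can therefore be worth an exponential factor over every such reformulation, even with complete static symmetry breaking. In our construction, the useful symmetry is added to the model deliberately.

The formulation of Theorem 5 is far too large for practice, and its rule is guided by a dual solution. It would be valuable to find a smaller formulation on which a generic rule, such as those tested in [21], gives polynomial trees. We also leave open whether the polylogarithmic loss in Theorem 2 is necessary, and whether the theorem extends to branch-and-bound with conflict learning.
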